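# A fixed floor costs only a constant factor in the floor layout problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The floor layout problem (FLP) asks for a non-overlapping placement of $N$ rectangles on a given floor that minimizes a weighted sum of their distances. We bound how much the floor can add to this cost. For every feasible instance with bounded aspect ratios and every $\varepsilon>0$, the optimum on the floor dilated by $1+\varepsilon$ is within a constant factor of the optimum in the whole plane. The constant does not depend on $N$, the areas, or the weights. The dilation is necessary in general. For unit squares on a square grid it is not, even when every cell must be used. The best published bound in that case was $O(\log N)$.

## 1. Introduction

A layout in the FLP must meet two geometric requirements: the boxes may not overlap, and they must stay on the floor. Huchette, Dey and Vielma (2016) build formulations around the interplay of these requirements. They report that the relaxation bounds remain poor even after many valid inequalities are added. This raises a question that does not depend on the formulation: how much of the optimal cost can be due to the floor?

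An optimal layout in the plane may have holes at every scale, and a small floor forces almost all of them to close. Closing them one scale at a time loses a logarithmic factor. We show that this loss can be avoided. Our contributions are as follows.

1. **A constant price for unequal areas.** Any layout in the plane can be moved onto any feasible floor, dilated by $1+\varepsilon$, so that every distance grows by only a constant factor in expectation. The same holds for the diameter of every set of boxes, so the result covers the half-perimeter wirelength used in chip design.

2. **A constant price with no spare room.** Any $n^d$ points of $\mathbb Z^d$ admit a random bijection onto $\{1,\dots,n\}^d$ with constant expected stretch. This settles the order of the ratio between bounded and unbounded $d$-dimensional arrangement, which Gupta and Sidiropoulos (2013) left open.

3. **A limit on valid inequalities.** Every nonnegative lower bound on a nonnegative combination of distances that is valid on the dilated floor remains valid, up to a constant factor, with no floor at all.

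Section 2 reviews earlier work and Section 3 states the results. Section 4 collects packing tools, Section 5 treats unequal areas, and Section 6 treats the full grid. The longer proofs are in the Appendix.

## 2. Literature review

Huchette, Dey and Vielma (2016) survey and unify the mixed-integer formulations of the FLP. Their conjecture on pairwise idealness was resolved by Fravel and Hildebrand (2026). In chip design, the problem with a prescribed floor is called fixed-outline floorplanning (Adya and Markov 2003). We know of no earlier constant bound on the cost of the outline.

With equal square boxes on a grid, the FLP becomes two-dimensional arrangement. Rotter and Vygen (2013), building on Even et al. (2000), give an $O(\log N)$ approximation. They also show that the usual passage through a linear order loses a factor $\Theta(\log N)$. Gupta and Sidiropoulos (2013, footnote 1) note that these methods bound the ratio of the bounded and unbounded optima by $O(\log N)$, and that they know no better bound.

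Feige asked whether any $n^2$ lattice points have a bijection onto the $n\times n$ grid with bounded *maximum* stretch. Dymond, Kaluža and Kopecká (2018) showed that they need not. Theorem 3.2 shows that the answer is positive for expected stretch.

Several ingredients below are borrowed. Randomly shifted grids and the removal of a light range of sizes are standard in geometric approximation. Gupta and Sidiropoulos also superimpose dilated layouts. Our stopping squares follow the Calderón–Zygmund decomposition, with a Lipschitz scale function of the kind used by David and Semmes. Section 6 combines the flow method of Moser (1965) with estimates of Yudovich (1963). Spreading cells with a Poisson field is a known placement heuristic (Eisenmann and Johannes 1998). The new steps are the two recursions, whose total loss does not depend on the number of scales.

## 3. Preliminaries: Notation and main results

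Box $i$ has a required area $\alpha_i>0$ and a maximum aspect ratio $\beta_i\le\beta$. A *layout* gives each box an axis-parallel rectangle that meets these requirements, with disjoint interiors. If the centers are $c_i$, its cost is $\sum_{i<j}p_{ij}\|c_i-c_j\|_1$, where $p_{ij}\ge0$. Shrinking rectangles about their centers, we may assume that their areas are exactly $\alpha_i$.

Write $\mathrm{OPT}(F)$ for the infimum of the cost over layouts inside $F$. A *net* is a set $A$ of at least two boxes, and $\operatorname{diam}(A)$ is the $\ell_\infty$ diameter of their centers.

**Theorem 3.1.** *For $\varepsilon\in(0,1]$ and $\beta\ge1$ there is a constant $C(\varepsilon,\beta)$ with the following property. Let $F=[0,L^x]\times[0,L^y]$ have aspect ratio at most $\beta$, and suppose that the boxes have some layout in $F$. Then for every layout in the plane there is a random layout in $(1+\varepsilon)F$, with diameters $\operatorname{diam}'$, such that*
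$$\mathbb E\operatorname{diam}'(A)\le C(\varepsilon,\beta)\operatorname{diam}(A)\quad\text{for every net }A .$$

**Theorem 3.2.** *For each $d\ge2$ there is a constant $C_d$ such that every $S\subset\mathbb Z^d$ with $|S|=n^d$ has a random bijection $f:S\to\{1,\dots,n\}^d$ with*
$$\mathbb E\|f(x)-f(y)\|_2\le C_d\|x-y\|_2\quad\text{for all }x,y\in S.$$

Linearity of expectation gives the following.

**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, for all weights $p\ge0$,*
$$\mathrm{OPT}(\mathbb R^2)\le \mathrm{OPT}((1+\varepsilon)F)\le 2C(\varepsilon,\beta)\,\mathrm{OPT}(\mathbb R^2).$$
*Likewise, the optimal arrangements of a weighted graph on $n^d$ vertices in $\{1,\dots,n\}^d$ and in $\mathbb Z^d$ differ in cost by at most a factor depending only on $d$.*

Thus, if $\sum p_{ij}\|c_i-c_j\|_1\ge b$ is valid on the dilated floor, it is valid in the plane with right-hand side $b/(2C)$.

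**Observation 1.** Theorem 3.1 fails for $\varepsilon=0$. Take an $n\times n$ floor, one square of side $n-1$, and $2n-1$ unit squares, with weight one on each pair of unit squares. The large square covers $[1,n-1]^2$, so the others lie in a frame of width one and cost $\Omega(n^3)$. In the plane they cost $O(n^{5/2})$. Unit squares on a $1\times N$ floor show similarly that the floor's aspect ratio must be bounded.

In Sections 4 and 5 we fix the layout in the plane and call it the *reference layout*. Centers $c_i$, shapes and $\operatorname{diam}$ refer to it, and distances are in $\ell_\infty$. Let $w_i$ be the longer side of box $i$, so that $\alpha_i\le w_i^2\le\beta\alpha_i$. Write $\alpha(S)=\sum_{i\in S}\alpha_i$. Non-overlap implies
$$\|c_i-c_j\|_\infty\ge\frac{w_i+w_j}{2\beta}\qquad(i\ne j).\tag{1}$$
Hence every net $A$ satisfies
$$w_i\le2\beta\operatorname{diam}(A)\quad(i\in A),\qquad \alpha(A)\le9\beta^2\operatorname{diam}(A)^2.\tag{2}$$

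Set $\eta=\varepsilon/4$. A square $Q$ has side $\ell(Q)$ and area $|Q|$. The *mass* of box $i$ is $(1+\eta)\alpha_i$. The *load* of a set of boxes in $Q$ is their total mass divided by $|Q|$.

## 4. Packing tools

The first tool is the standard guarantee for shelf packing by decreasing height (Coffman et al. 1980).

**Lemma 4.1.** *Rectangles with sides at most $t<\min(W,H)$ and total area at most $(W-t)(H-t)$ can be packed into $[0,W]\times[0,H]$. If their sides are multiples of $c$, so are the coordinates of their corners.*

The second tool rounds boxes to a grid with little waste. It is proved in Appendix A.

**Lemma 4.2.** *There is $\kappa=\kappa(\eta,\beta)>0$ such that, for every set $B$ of boxes and every $t>0$, some $c\in[\kappa t,t]$ with $t/c\in\mathbb Z$ has the following property. The boxes of $B$ can be packed into rectangular blocks whose sides are multiples of $c$ and at most $c+\max_B w_i$, and whose total area is at most $(1+\eta/2)\alpha(B)+c^2$.*

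The third tool divides small boxes evenly.

**Lemma 4.3.** *Let all boxes of $S$ have $w_i\le b$, and let $k\ge1$. There is a random partition of $S$ into $k$ possibly empty parts, each of area at most $\alpha(S)/k+4b^2$, that splits any net $A\subseteq S$ with probability at most $2\operatorname{diam}(A)/b$.*

*Proof.* Group the centers by a randomly shifted grid of side $b$. Each group has area at most $4b^2$. Add the groups one at a time to the part of smallest current area. ∎

## 5. Layouts for unequal areas

Let $r_0=r_0(\eta,\beta)$ be a sufficiently large constant. For $s\in(0,1]$ put
$$r=r(s)=r_0s^{-4},\qquad \lambda=r^6 .$$

**Definition 5.1.** A *task* $(S,P,s)$ consists of a set $S$ of boxes, a square $P$, and a *slack* $s\in(0,1]$. We require that $S$ have load at most $1-s$ in $P$, and that $r(s)w_i\le\ell(P)$ for all $i\in S$.

We solve a task by superimposing many dilated pieces of the reference layout. A region is then left alone, over any number of scales, until it becomes crowded or one of its boxes is large enough to place.

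### 5.1 One round

**Step 1: scatter.** Regard $P$ as a torus. Group the reference centers of $S$ into *tiles*, using a randomly shifted grid of side $\ell(P)/(2\lambda)$. For each tile $T$ draw an independent uniform point $U_T$ of the torus, and set
$$z_i=\lambda c_i+U_T\qquad(i\in T).$$
We say that box $i$ is in $Q$ if $z_i\in Q$. Dyadic subsquares of $P$ are taken half-open. The *home* $H_i$ is the dyadic square containing $z_i$ whose side lies in $[rw_i,2rw_i)$.

**Step 2: stop.** Call an axis-parallel square $D$ of the torus *crowded* if $\ell(D)\le\ell(P)/2$ and the boxes in $D$ with $rw_i\le\ell(D)$ have load greater than $1-s/2$. Here $D$ need not be dyadic. Define the $\frac12$-Lipschitz function
$$\sigma(z)=\sup_{D\text{ crowded}}\big(2\ell(D)-\tfrac12\operatorname{dist}(z,D)\big)_+ ,$$
with $\sigma=0$ if no square is crowded. The *stopping squares* are the maximal dyadic squares $Q$ that are homes or satisfy $\ell(Q)\le\sup_Q\sigma$. Each box is in exactly one of them.

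**Step 3: place.** Treat each nonempty stopping square $Q$ separately. A box in $Q$ is *big* if $w_i>\ell(Q)/\lambda$. Apply Lemma 4.2 to the big boxes with $t=\ell(Q)/\lceil r^2\rceil$, and pack the blocks into $Q$ by Lemma 4.1. These positions are final. The rest of $Q$ is a union of free $c\times c$ cells.

**Step 4: recurse.** Divide the other boxes of $Q$ among the free cells by Lemma 4.3, with $b=\ell(Q)/\lambda$. Let $Y$ be the load of all boxes in $Q$, and $m$ the load of the big ones. Each free cell becomes a task with slack
$$s'=1-Y+\eta m/4-2r^{-4}.\tag{3}$$

The next three propositions are proved in Appendices B, C and D.

**Proposition 5.2.** *The blocks in Step 3 fit and leave a free cell. Step 4 produces valid tasks, with $s/4\le s'\le1$.*

Each round shrinks the square by a factor of at least $r_0^2$, and a nonempty task has side at least $\min_i w_i$. The recursion therefore has bounded depth and ends with a layout of $S$ in $P$.

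A net *survives* the round if all of its boxes pass to the same new task.

**Proposition 5.3.** *Every net $A\subseteq S$ satisfies*
$$\mathbb E\big[\operatorname{diam}'(A)\,\mathbf 1\{A\text{ does not survive}\}\big]\le110\beta\lambda\operatorname{diam}(A).$$

A round is expensive when the slack is small. However, a placed box uses less room than its mass, and this raises the slack. The central estimate says that this gain outweighs the random fluctuation of the load.

**Proposition 5.4.** *There is $\gamma=\gamma(\eta)>0$ with the following property. Fix $x\in S$, and let $s'$ be the slack (3) of its stopping square. Then*
$$\mathbb E\big[(s/s')^{32}\,\mathbf 1\{x\text{ is not big}\}\big]\le1-\frac{2\gamma}{\beta r^2}.$$

### 5.2 From one round to the whole floor

**Corollary 5.5.** *Let $C_1=55\beta^2r_0^8/\gamma$. In any task $(S,P,s)$, every net $A\subseteq S$ satisfies $\mathbb E\operatorname{diam}'(A)\le C_1s^{-32}\operatorname{diam}(A)$.*

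*Proof.* Use induction on the maximum recursion depth. Fix $x\in A$. If $A$ survives, then $x$ is not big. Propositions 5.3 and 5.4 give
$$\frac{\mathbb E\operatorname{diam}'(A)}{\operatorname{diam}(A)}\le110\beta r^6+C_1s^{-32}\Big(1-\frac{2\gamma}{\beta r^2}\Big)=C_1s^{-32},$$
because $r^8=r_0^8s^{-32}$. ∎

*Proof of Theorem 3.1.* Let $L=\min(L^x,L^y)$ and $\Lambda=L^xL^y$. Take $\zeta>0$ small in terms of $\varepsilon$ and $\beta$, with $\zeta\le1/r(\varepsilon/8)$.

Consider the disjoint ranges $(\zeta^2a,a]$ for $a=L\zeta^{2k+1}$ and integers $0\le k<\lceil1/\zeta\rceil$. For one of them, the boxes with $w_i$ in the range have total area at most $\zeta\Lambda$. Call these boxes medium, those with $w_i>a$ large, and the others small.

Give the large boxes their shapes and positions from the feasible layout in $F$. By Lemma 4.1, pack the medium boxes into the top strip of $(1+\varepsilon)F$, which has height $\varepsilon L^y$.

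Lay a grid of side $c=\zeta a$ over $[0,(1+\varepsilon)L^x]\times[0,L^y]$. Call a cell free if it lies in this rectangle and misses the interiors of the large boxes. Both sides of a large box are at least $a/\beta$. For small $\zeta$, the free cells therefore have total area at least
$$(1-\zeta)^2(1+\varepsilon)\Lambda-(1+2\beta\zeta)^2\alpha(\text{large})\ \ge\ (1+\varepsilon/2)\Lambda-\alpha(\text{large}).$$
This is positive and at least $(1+\varepsilon/2)\alpha(\text{small})$.

Divide the small boxes among the free cells by Lemma 4.3, with $b=\zeta c$. Each cell has load at most
$$(1+\varepsilon/4)\big((1+\varepsilon/2)^{-1}+4\zeta^2\big)\le1-\varepsilon/8.$$
It is therefore a task with slack $\varepsilon/8$, which we solve as above.

The diameter of the floor is $O_{\varepsilon,\beta}(b)$. By (2), a net containing a large or medium box has $\operatorname{diam}(A)\ge b/(2\beta)$, so the required bound holds for it. A net of small boxes is split with probability at most $2\operatorname{diam}(A)/b$, and otherwise Corollary 5.5 applies. ∎

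If the two given layouts use the same shapes, the construction only translates boxes. The theorem therefore also holds for rigid boxes.

## 6. Layouts with no spare room

Without slack, every fluctuation of the load must be corrected. We do this by inserting tiles one at a time into a perfectly uniform fractional layout. In this section distances are Euclidean, $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and $C$ denotes constants depending only on $d$.

The following lemma, proved in Appendix E, shows that making room has only a second-order cost.

**Lemma 6.1.** *There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Let $g$ be smooth on $\mathbb T^d$, with $\int g=0$ and $|g|\le\varepsilon_0$. Then some $C^1$ diffeomorphism $\Phi$ carries the uniform density to $1+g$ and satisfies, for uniform $U$ and all $z,z'$,*
$$\mathbb E\operatorname{dist}\big(\Phi(z+U),\Phi(z'+U)\big)\le\Big(1+C\int g^2\Big)\operatorname{dist}(z,z').$$

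A *fractional layout* of a finite set $S\subset\mathbb Z^d$ is a family $(K_x)_{x\in S}$ of probability densities on $\mathbb T^d$ with $\sum_xK_x\equiv|S|$. Put
$$\Delta(x,y)=\iint\operatorname{dist}(z,z')K_x(z)K_y(z')\,dz\,dz'.$$

**Proposition 6.2.** *There is a constant $A_d$ such that every $N$-point set $S\subset\mathbb Z^d$ has a random fractional layout with $\mathbb E\Delta(x,y)\le A_dN^{-1/d}\|x-y\|_2$ for all $x\ne y$.*

*Proof.* Fix a small $\delta=\delta(d)\le\min(\varepsilon_0,1)/8$, and put $a=(\delta N)^{-1/d}$. We use induction on $N$. If $a>1/2$, then $N$ is bounded and we take $K_x\equiv1$.

Otherwise, divide $S$ into tiles by a randomly shifted grid of side $1/(2a)$. Give each $x$ a smooth probability density $B_x\le2\delta N$, supported in the open cube of side $a$ centered at $ax \bmod 1$. Within a tile $T$ these supports are disjoint. Hence $\rho_T=\sum_{x\in T}B_x\le2\delta N$, and integration gives $|T|\le2\delta N$.

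Arrange the tiles as arcs of lengths $|T|$ on a circle of length $N$. The *core* is the union of the tiles that meet a uniformly random arc of length $N/4$. It has between $N/4$ and $N/4+4\delta N<N$ points. Each tile belongs to it with probability at most $1/4+2\delta$. Lay out the core by induction.

Now insert the other tiles one at a time. Suppose that $M\ge N/4$ points are present and $T$ is next. Set $g=(|T|-\rho_T)/M$. Then
$$\int g=0,\qquad |g|\le8\delta,\qquad\int g^2\le32\delta|T|/N.$$
Move all existing densities by $z\mapsto\Phi(z+U)$, with $\Phi$ from Lemma 6.1 and a fresh $U$. Put $K_x=B_x$ for $x\in T$. The new total density is $M(1+g)+\rho_T=M+|T|$, as required. All insertions together multiply an expected distance by at most $e^{C\delta}$.

The grid separates $x$ and $y$ with probability at most $Ca\|x-y\|_2$, and $\Delta\le\sqrt d$ always. If they share a tile outside the core, then $\Delta(x,y)\le Ca\|x-y\|_2$ when they are inserted. If they share a core tile, the induction hypothesis applies. Since $4^{1/d}\le2$,
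$$\frac{\mathbb E\Delta(x,y)}{N^{-1/d}\|x-y\|_2}\le C\delta^{-1/d}+2\Big(\frac14+2\delta\Big)e^{C\delta}A_d.$$
For small $\delta$ the coefficient of $A_d$ is at most $3/4$. A large enough $A_d$ closes the induction. ∎

*Proof of Theorem 3.2.* Map $\mathbb T^d$ onto $[0,n]^d$ by applying $t\mapsto2n\operatorname{dist}(t,\mathbb Z)$ in each coordinate. This map is $2n$-Lipschitz and carries uniform measure to uniform measure. The masses that the images of the $K_x$ give to the $n^d$ unit cubes thus form a doubly stochastic matrix. By Birkhoff's theorem, we can draw a bijection $f$ with these marginals.

Given $f$, draw $Z_x$ from $K_x$ conditioned on mapping into cube $f(x)$. Given only the fractional layout, $Z_x$ has density $K_x$. Compare $Z_x$ and $Z_y$ along the path $Z_x,Z_y',Z_x',Z_y$, where the primed points are independent samples from $K_y$ and $K_x$. This gives expected distance at most $3\Delta(x,y)$. For $x\neq y$ we conclude that
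$$\mathbb E\|f(x)-f(y)\|_2\le6n\,\mathbb E\Delta(x,y)+\sqrt d\le(6A_d+\sqrt d)\|x-y\|_2.\qquad∎$$

## 7. Conclusion

Up to a constant factor and an arbitrarily small dilation, non-overlap alone determines the optimal cost of a feasible FLP instance with bounded aspect ratios. For unit squares on a square grid, no dilation is needed. A relaxation whose gap on such floors grows with $N$ must therefore be missing consequences of non-overlap.

Our constants are large and have not been optimized. It remains open how $C(\varepsilon,\beta)$ should grow as $\varepsilon\to0$.

## Appendix A. Proof of Lemma 4.2

Let $\zeta$ be a small power of $1/2$. The ranges $(\zeta c,c/\zeta]$, for $c=t\zeta^{2k}$ and integers $0\le k<\zeta^{-3}$, are disjoint. Choose $c$ so that the boxes with $w_i$ in its range have total area at most $\zeta^3\alpha(B)$.

Give each box with $w_i>\zeta c$ its own block, by rounding its sides up to multiples of $c$. If $w_i>c/\zeta$, this multiplies its area by at most $(1+\beta\zeta)^2$. Otherwise the factor is at most $4\beta/\zeta^2$, and these blocks have total area at most $4\beta\zeta\alpha(B)$.

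Divide the remaining boxes greedily into groups of area at most $(1-\zeta)^2c^2$. Every group but the last has area at least $(1-2\zeta)c^2$. By Lemma 4.1, each fits in a $c\times c$ block. The lemma follows for small enough $\zeta$, with $\kappa=\zeta^{2\zeta^{-3}}$. ∎

## Appendix B. Proof of Proposition 5.2

Let $Q$ be a stopping square. By maximality, it contains the home of each of its boxes, so they all satisfy $rw_i\le\ell(Q)$. If $Q\ne P$, it is not crowded, since otherwise its parent would satisfy the stopping condition. If $Q=P$, its load is at most $1-s$. In both cases $Y\le1-s/2$.

The blocks have sides at most $2\ell(Q)/r$. They cover a fraction
$$\varphi\le(1-\eta/4)m+r^{-4}\le(1-2/r)^2$$
of $Q$ when $r_0$ is large. They therefore fit and leave a free cell.

Also $b/c\le2/(\kappa r^4)\le r^{-3}$. Each free cell receives load at most $(Y-m)/(1-\varphi)+r^{-4}$. Since
$$1-\frac{Y-m}{1-\varphi}=\frac{1-Y+m-\varphi}{1-\varphi}\ge1-Y+\frac{\eta m}4-r^{-4}>0,$$
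this load is at most $1-s'$. From $m\le Y\le1-s/2$ we get $s/4\le s'\le1$. Finally, $r(s')b\le256rb\le c$. ∎

We record two facts for the next proofs. Within a tile, torus distances are exactly $\lambda$ times reference distances. For large $r_0$, (1) and (2) then give the following.

- **(F1)** Distinct boxes of one tile satisfy $\operatorname{dist}(z_i,z_j)\ge2r(w_i+w_j)$. In particular, their homes are disjoint.
- **(F2)** The boxes of one tile in a dyadic square $Q$ have load at most $18\beta^2\lambda^{-2}\le r^{-4}$, unless they consist of a single box with $w_i>\ell(Q)/\lambda$.

## Appendix C. Proof of Proposition 5.3

Put $R=\operatorname{diam}(A)$. Every box ends inside its stopping square. We consider the ways in which $A$ can fail to survive, each time excluding the earlier cases.

**Case 1: the tiling splits $A$, or its dilated copy wraps around $P$.** This has probability at most $6\lambda R/\ell(P)$, so it contributes at most $6\lambda R$.

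**Case 2: $A$ meets several stopping squares.** Condition on the tiling, and let $T_0$ be the tile of $A$. Let $Q$ be a largest of these squares, so that $\operatorname{diam}'(A)\le\lambda R+2\ell(Q)$.

Suppose that $\ell(Q)>\lambda R$. Then $Q$ contains one of the four corners $Z$ of the bounding box of $\{z_i:i\in A\}$, and $Z$ is within $\lambda R$ of $\partial Q$. Each corner is a fixed translate of $U_{T_0}$, so it is uniform on the torus and independent of the other shifts.

The square $Q$ is not a home from $T_0$. Indeed, by (F1) it would be the home of some $i\in A$, with side less than $2rw_i\le4\beta rR\le\lambda R$. Two possibilities remain. For each we bound the expected contribution to $\ell(Q)$ from one fixed corner.

*(a) $Q$ is a maximal home from another tile.* Given the other shifts, the maximal such homes form a fixed disjoint family. The contribution is at most
$$\sum_Q\ell(Q)\frac{4\ell(Q)\lambda R}{|P|}\le4\lambda R.$$

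*(b) $\ell(Q)\le\sup_Q\sigma$.* The Lipschitz bound gives $\ell(Q)\le2\sigma(Z)$. The parent of $Q$ exists and does not stop, so $\sigma(Z)<2\ell(Q)$. Thus $\sigma(Z)$ leaves at most two possible side lengths.

Crowdedness is defined in a translation-invariant way. Hence $\sigma(Z)$ depends only on the differences $U_T-U_{T_0}$, and is independent of $Z$. For a side length $\ell$, the point $Z$ is within $\lambda R$ of the corresponding grid lines with probability at most $4\lambda R/\ell$. The contribution is at most $8\lambda R$.

Summing over the corners, Case 2 contributes at most $3\lambda R+2\cdot4\cdot12\lambda R=99\lambda R$.

**Case 3: $A$ lies in one stopping square $Q$ and contains a big box $i$.** Then $\operatorname{diam}'(A)\le\ell(Q)<\lambda w_i\le2\beta\lambda R$.

**Case 4: Step 4 splits $A$.** Given the earlier steps, this has probability at most $2\lambda R/\ell(Q)$. It contributes at most $2\lambda R$.

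The total is at most $110\beta\lambda R$. ∎

## Appendix D. Proof of Proposition 5.4

Here $C$ denotes constants that may depend on $\beta$, but not on $r_0$ or $s$. Condition on the tiling, and put $X=z_x$. Call the tiles that do not contain $x$ *foreign*. Their total load in $P$ is a fixed number $y\le1-s$. The point $X$ is uniform and independent of the foreign shifts.

### D.1 Crowding is rare

Let $\mathcal B$ be the event $\sigma(X)>0$. We claim that
$$\Pr(\mathcal B)\le Cr_0^{-2}r^{-2}.\tag{4}$$

Spread the mass of each box uniformly over the square of side $srw_i/16$ centered at $z_i$. By (F1), each tile then has density at most $h=512/(sr)^2\le s/8$. Let $\rho$ be the total density of the foreign tiles. At any fixed point, $\rho$ is a sum of independent variables in $[0,h]$ with total mean $y\le 1$. Hence
$$\mathbb E(\rho-y)^4\le3h^2+h^3.$$

On $\mathcal B$, some crowded square $D$ lies within $4\ell(D)$ of $X$. The mass that makes it crowded has been spread inside the concentric square $D'$ of side $(1+s/16)\ell(D)$. So the average of $\rho-y$ over $D'$ exceeds
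$$(1-s/2)(1-s/8)-s/8-(1-s)\ge s/4.$$
The Hardy–Littlewood maximal function of $|\rho-y|$ at $X$ is therefore at least $s/C$. The maximal operator is bounded on $L^4$ (Stein 1970), and $X$ is uniform and independent of $\rho$. Thus $\Pr(\mathcal B)\le Ch^2s^{-4}\le Cs^{-8}r^{-4}$, which is (4).

### D.2 The load at the first home

Let $P=Q_0\supset Q_1\supset\cdots$ be the dyadic squares containing $X$. Let $\tau$ be the first index for which $Q_\tau$ is a home. Outside $\mathcal B$, the stopping square of $x$ is $Q_\tau$, since stopping because of $\sigma$ forces $\sigma(X)>0$.

For each foreign tile $T$, let $\rho_T$ spread the mass of each of its boxes uniformly over that box's home. Let $Y_j^T$ be the average of $\rho_T$ over $Q_j$. For $j\le\tau$, this is exactly the load of the boxes of $T$ in $Q_j$, because no home strictly contains $Q_j$.

Given the foreign shifts, each $(Y_j^T)_j$ is a bounded martingale in the filtration generated by the $Q_j$. By (F1), the only home from the tile of $x$ that contains $X$ is $H_x$, whose level $j_x$ is fixed. So $\tau\le j_x$ is a stopping time. Therefore
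$$\xi=\sum_{T\text{ foreign}}Y_\tau^T-y\qquad\text{satisfies}\qquad\mathbb E\xi=0.\tag{5}$$

To bound the variance, write $d_j^T=Y_{j+1}^T-Y_j^T$. Let $E_j^T$ be the event that none of $Q_0,\dots,Q_j$ is a home from $T$. For $j<j_x$, the event $\{\tau>j\}$ is the intersection of the $E_j^T$ over the foreign tiles. We use three facts.

- Outside $E_j^T$, the function $\rho_T$ is constant on $Q_j$ by (F1), so $d_j^T=0$.
- $\mathbb E\rho_T(z)$ does not depend on $z$, so $\mathbb E[d_j^T\mid X]=0$.
- Given $X$, the pairs $(d_j^T,\mathbf 1_{E_j^T})$ for different tiles are independent.

Together they give $\mathbb E[d_j^Td_j^{T'}\mathbf 1\{\tau>j\}]=0$ for $T\ne T'$. Orthogonality of martingale increments now yields
$$\mathbb E\xi^2=\sum_T\mathbb E(Y_\tau^T-Y_0^T)^2\le\mathbb E\sum_T(Y_\tau^T)^2.\tag{6}$$

Let $m$ be the load of the boxes in $Q_\tau$ with $w_i>\ell(Q_\tau)/\lambda$. Put $\hat m=\min(m,1)$ and $\mu=\mathbb E\hat m$. Since $Q_\tau$ is a home,
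$$\hat m\ge\frac1{4\beta r^2}.\tag{7}$$

By (F2), each $Y_\tau^T$ is either at most $r^{-4}$, or is the load of one box counted in $m$. Terms of the second kind are each at most $2r^{-2}$. Their sum is at most $\min(m,y+\xi)\le\hat m+|\xi|$. Hence (5) and (6) give
$$\mathbb E\xi^2\le r^{-4}+2r^{-2}\big(\mu+\mathbb E|\xi|\big).$$
Using $2r^{-2}|\xi|\le\xi^2/2+2r^{-4}$ and (7), we obtain
$$\mathbb E\xi^2\le Cr^{-2}\mu.\tag{8}$$

### D.3 The gain outweighs the variance

By Taylor's theorem there is an absolute constant $C_0$ such that
$$\psi(v):=1-32v+C_0v^2\ge\big(\max(1+v,1/4)\big)^{-32}\quad\text{for all real }v.$$
Set $\gamma=\min(\eta/4,5/C_0)$ and
$$V=\gamma\hat m-\frac{\xi+3r^{-4}}s.$$

Suppose that $\mathcal B$ fails and $x$ is not big. By (F2), the load of $Q_\tau$ is at most $1-s+\xi+r^{-4}$. Then (3) gives $s'/s\ge1+V$. Since $s'/s\ge1/4$ always, and $\psi\ge0$,
$$\mathbb E\big[(s/s')^{32}\mathbf 1\{x\text{ is not big}\}\big]\le4^{32}\Pr(\mathcal B)+\mathbb E\psi(V).$$
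By (5),
$$\mathbb E\psi(V)\le1-32\gamma\mu+3C_0\gamma^2\mu+\frac{96r^{-4}}s+\frac{3C_0(\mathbb E\xi^2+9r^{-8})}{s^2}.$$

By (4), (7) and (8), the last two terms and $4^{32}\Pr(\mathcal B)$ sum to at most $Cr_0^{-2}\mu$. Also $3C_0\gamma^2\le15\gamma$. For large $r_0$, the whole expression is at most
$$1-8\gamma\mu\le1-\frac{2\gamma}{\beta r^2}.\qquad∎$$

## Appendix E. Proof of Lemma 6.1

For a function $q$ on $\mathbb T^d$, let $v[q]$ be the gradient field with divergence $q-\int q$. We use the classical Calderón–Zygmund, Schauder and log-Lipschitz estimates (Stein 1970; Bahouri, Chemin and Danchin 2011):

1. $\|\nabla v[q]\|_p\le Cp\|q\|_p$ for $2\le p<\infty$.
2. $\|v[q]\|_{C^{1,1/2}}\le C\|q\|_{C^{1/2}}$.
3. $|v[q]|\le C\|q\|_\infty$, and $v[q]$ has modulus of continuity $h\mapsto C\|q\|_\infty\,h\log(e+1/h)$.

### E.1 Construction of the flow

Assume $\varepsilon_0\le1/2$. Let $\mathcal K$ be the set of functions $q$ on $[0,1]\times\mathbb T^d$ with $|q|\le2\varepsilon_0$ and $\frac12$-Hölder constant at most $M$. It is convex and compact in the uniform norm.

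For $q\in\mathcal K$, estimate 2 shows that the fields $v[q_t]$ generate a flow $\Psi_t$ of $C^1$ diffeomorphisms, with $\Psi_0=\mathrm{id}$. Define
$$q_t'=\frac g{1+tg}\circ\Psi_t^{-1}.$$

Integrating estimate 3 along trajectories shows that $\Psi_t^{-1}$ is Hölder with exponent $e^{-C\varepsilon_0}$, with a constant depending only on $d$. The speed bound gives the same regularity in $t$. Take $\varepsilon_0$ so small that this exponent is at least $1/2$. These bounds do not involve $M$, so $q'\in\mathcal K$ once $M$ is large in terms of $g$.

The map $q\mapsto q'$ is continuous, by estimates 2 and 3 and Gronwall's inequality. Schauder's fixed point theorem gives a $q$ with $q'=q$. For its flow, Liouville's formula reads
$$\partial_t\log\det\nabla\Psi_t=\frac g{1+tg}-\int q_t.$$
So $\det\nabla\Psi_t$ is a spatially constant multiple of $1+tg$. Both functions integrate to one, and hence they are equal. Thus $\Phi=\Psi_1^{-1}$ carries the uniform density to $1+g$.

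### E.2 The second-order bound

Write $v_t=v[q_t]$ and $G(z)=\int_0^1|\nabla v_t(\Psi_t(z))|\,dt$, using operator norms. Gronwall's inequality gives $|(\nabla\Psi_1)^{-1}-I|\le e^G-1$. All the Jacobians lie in $[1/2,2]$. Jensen's inequality and a change of variables give
$$\int|\nabla\Phi-I|^2\le4\int_0^1\!\!\int\big(e^{|\nabla v_t|}-1\big)^2\,dz\,dt\le4\int_0^1\sum_{p\ge2}\frac{2^p}{p!}\|\nabla v_t\|_p^p\,dt.$$
We have $\|q_t\|_p^p\le2^{p+1}\varepsilon_0^{p-2}\int g^2$. By estimate 1 and $p^p\le e^pp!$, the series is at most $C\int g^2$ when $\varepsilon_0$ is small.

The lift of $\Phi-\mathrm{id}$ is periodic, so $\int\nabla\Phi=I$. For any unit vector $u$ it follows that
$$\int|\nabla\Phi\,u|\le\Big(1+\int|(\nabla\Phi-I)u|^2\Big)^{1/2}\le1+C\int g^2.$$
Integrating along a shortest segment from $z$ to $z'$, translated by the uniform $U$, proves the lemma. ∎
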